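# Optimal Demonstrations Can Provably Hurt Offline Goal-Conditioned Reinforcement Learning with General Function Approximation and Single-Policy Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

In deterministic environments, offline goal-conditioned reinforcement learning (GCRL) is sample efficient once the function classes contain the $\chi^2$-regularized value function and policy. Both objects depend on the distribution of the data. We ask what remains of this guarantee when a fraction $\eta$ of the dataset consists of correct transitions from a second policy. We show that every algorithm then suffers a worst-case error that no amount of data removes, even if the second policy is optimal and each class has two elements. For a fixed horizon and concentrability $C$, the exact order of this error is $\min\{1,C\eta^{1/2}\}$ in discounted problems and $\min\{1,C\eta^{2/3}\}$ in episodic problems. The existing $V$-learning step attains the first order. We attain the second with a new estimator whose guarantee does not depend on the regularization strength. Without added data, the same estimator has the optimal rate $N^{-1/2}$ in deterministic episodic problems, under realizability and single-policy concentrability alone.

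## 1 Introduction

Offline GCRL learns to reach many goals from a fixed set of transitions. One successful approach penalizes the $\chi^2$-divergence between the learned occupancy and the data (Ma et al., 2022). Zhu and Zhang (2023) analyzed a version of it called VP-learning. For deterministic dynamics, their main assumptions are that the regularized policy $\pi_\alpha^*$ is covered by the data and that the function classes contain $\pi_\alpha^*$ and the dual solution $V_\alpha^*$.

Unlike the optimal value function, $V_\alpha^*$ changes when the data distribution changes. Its realizability is therefore an assumption about one particular dataset. In practice datasets are pooled, and expert demonstrations are routinely added to exploratory data. Such additions contain nothing false and barely reduce coverage. This leads to the following question:

> *If a dataset satisfies these assumptions, can mixing in correct data, or even optimal demonstrations, make a good policy impossible to learn? If so, how much is lost?*

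We show that it can, and we determine the loss. Suppose that a fraction $\eta$ of the samples comes from a second policy and that the learner is not told which samples these are. For a fixed horizon, the worst-case error of the best algorithm as $N\to\infty$ has the following order.

| Setting | Unavoidable error | Attained by |
|---|---|---|
| Discounted | $\min\{1,C\eta^{1/2}\}$ | $V$-learning (Algorithms 1 and 3) |
| Episodic | $\min\{1,C\eta^{2/3}\}$ | Truncated $V$-learning (Algorithms 2 and 3) |

Both lower bounds hold when the added data come from an optimal policy. In the discounted case, a share of demonstrations of order $1/C^2$ turns a problem with polynomial sample complexity into one with constant error.

The episodic upper bound also gives a new result when $\eta=0$. It is of order $N^{-1/2}$ for every regularization strength $\alpha>0$, so the regularization bias can be made arbitrarily small at no statistical cost.

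### 1.1 Related Work

**Offline RL under regularized realizability.** Zhan et al. (2022) obtain the rate $N^{-1/6}$ from a realizable regularized value function and density ratio. Zhu and Zhang (2023) obtain $N^{-1/12}$ without minimax optimization. In both analyses the statistical error diverges as $\alpha\to0$. The $N^{-1/2}$ rates that we know of need completeness-type or gap conditions (Rashidinejad et al., 2023; Ozdaglar et al., 2023), need the value functions of all candidate policies (Zhu et al., 2023), or concern a regularized objective (Liu et al., 2026). These works allow stochastic dynamics, which our upper bounds do not.

**Assumptions that do not involve the data.** Mixing multiplies the concentrability by at most $1/(1-\eta)$. Hence it causes no asymptotic error under model realizability (Uehara and Sun, 2022) or exact Bellman completeness (Xie et al., 2021). Our lower bounds separate regularized realizability from these assumptions.

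**Corrupted and semirandom data.** Corruption-robust offline RL allows false rewards and transitions (Zhang et al., 2022; Ye et al., 2023). Our model is closer to semirandom models, where the changes look helpful (Feige and Kilian, 2001; Moitra et al., 2016). In binary classification, correctly labeled insertions can break particular learners, but empirical risk minimization stays consistent (Larsen et al., 2026). In our setting every learner fails. Stability of a related convex program is studied in optimal transport (González-Sanz and Nutz, 2026).

**Techniques.** Hiding the dynamics among many similar states follows Foster et al. (2022) and Liu et al. (2026). Zhan et al. (2022) observed that ties between actions can lead a policy away from the data. We verify optimality through the toll description of traffic equilibria (Beckmann et al., 1956). Our estimator combines antisymmetric pairwise tests, as in $\rho$-estimation (Baraud et al., 2017), with truncated test functions, as in Boccardo and Gallouët (1989). Other tournaments between value functions appear in Xie and Jiang (2021) and van der Laan et al. (2026).

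## 2 Preliminaries

**Basic notations.** We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, and $\mathrm{clip}(x,a,b)$ for the projection of $x$ onto $[a,b]$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Markov decision process.** The state space is countable, and each state has finitely many actions. The goal is constant during an episode, so we include it in the state. The initial distribution is $\rho$ and the reward is $r(s)\in[0,1]$. Dynamics are deterministic. We call a state-action pair $e=(s,a)$ an *edge* and denote its successor by $s'$. There are two settings.

- *Discounted:* $\gamma\in(0,1)$ and $H=1/(1-\gamma)$.
- *Episodic:* $\gamma=1$, the state records the time, and actions are taken at times $0,\dots,H-1$. All functions of the state vanish at time $H$.

In both settings, the occupancy $d^\pi(e)=\frac1H\sum_t\gamma^t\Pr(e_t=e)$ is a probability distribution, and $J(\pi)=\mathbb E_{d^\pi}[r]$. We write $\pi^*$ and $V^*$ for an optimal policy and the optimal value function.

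Let $\nabla\phi(e)=\gamma\phi(s')-\phi(s)$. A finite nonnegative measure $d$ is an occupancy exactly when it satisfies the Bellman flow constraint

$$\tfrac1H\mathbb E_\rho[\phi]+\sum_e d(e)\nabla\phi(e)=0\quad\text{for all bounded }\phi. \tag{1}$$

Its policy is $\pi_d(a|s)\propto d(s,a)$, taken to be uniform at states of mass zero.

**Offline data.** Let $\mu$ be the occupancy of the original behavior policy and $\xi$ that of a second policy. The dataset $\mathcal D$ consists of $N$ i.i.d. tuples $(s,a,r,s')$ whose edges are drawn from

$$\nu=(1-\eta)\mu+\eta\xi .$$

The learner also has an independent set $\mathcal D_0$ of $N$ samples from $\rho$. The two empirical averages are denoted by $\hat{\mathbb E}$ and $\hat{\mathbb E}_0$.

**Function approximation.** The learner is given a finite class $\mathcal V$ of functions with values in $[0,V_{\max}]$ and a finite policy class $\Pi$. For a failure probability $\delta$, put $\iota=\log(8|\mathcal V||\Pi|^3/\delta)$.

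## 3 Algorithms

The regularized occupancy $d_\alpha^*$ of the *original* data maximizes

$$\mathbb E_d[r]-\tfrac\alpha2\mathbb E_\mu[(d/\mu-1)^2]$$

over occupancies $d\ll\mu$. Its policy is $\pi_\alpha^*$. Define

$$u_V=1+\frac{r+\nabla V}{\alpha},\qquad w_V=(u_V)_+,\qquad L_\mu(V)=\tfrac1H\mathbb E_\rho[V]+\tfrac\alpha2\mathbb E_\mu[w_V^2].$$

The convex functional $L_\mu$ is the dual objective. Its derivative in the direction $\phi$ is the left side of (1) with $d=w_V\mu$. So a bounded $V$ minimizes $L_\mu$ exactly when $w_V\mu$ is an occupancy.

**Assumption 1 (Realizability).** $\mathcal V$ contains a minimizer $V_\alpha^*$ of $L_\mu$, and $\pi_\alpha^*\in\Pi$.

Write $u^*=u_{V_\alpha^*}$ and $w^*=w_{V_\alpha^*}$.

**Assumption 2 (Single-policy concentrability).** $w^*\le C$ on every edge.

Necessarily $C\ge1$. If $\mu$ has full support, Assumption 2 is the usual bound $d_\alpha^*/\mu\le C$. Otherwise it also rules out unlogged actions of large advantage, which is what permits a comparison with $\pi^*$. The next proposition collects facts that are essentially in Zhu and Zhang (2023). Its proof is in Appendix A.

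**Proposition 3.1.** *Under Assumptions 1 and 2, we have $d_\alpha^*=w^*\mu$ and $J(\pi^*)-J(\pi_\alpha^*)\le\alpha C$. Moreover, every bounded $V$ satisfies*

$$L_\mu(V)-L_\mu(V_\alpha^*)\ge\tfrac\alpha2\|w_V-w^*\|_{2,\mu}^2. \tag{2}$$

**Remark 1.** Zhu and Zhang also assume that all action probabilities are bounded below. We drop this assumption, because it forces every policy to be $\alpha C$-optimal (see Appendix A).

We keep the two stages of VP-learning: first select $\hat V$, then fit a policy to reweighted data. The weights are $\bar w_V=\mathrm{clip}(u_V,0,2C)$. Note that $\bar w_{V_\alpha^*}=w^*$.

### 3.1 $V$-Learning

#### 3.1.1 $V$-Learning in Discounted Problems

Here the first stage of VP-learning needs no change.

**Algorithm 1 ($V$-learning).** Output
$$\hat V\in\arg\min_{V\in\mathcal V}\ \tfrac1H\hat{\mathbb E}_0[V]+\tfrac\alpha2\hat{\mathbb E}[w_V^2].$$

#### 3.1.2 $V$-Learning in Episodic Problems

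We compare two candidates by inserting their average weight into (1). The test function is their difference, truncated at a small level $K$. Truncation limits the influence of the added samples to $O(CK\eta)$.

**Algorithm 2 (Truncated $V$-learning).**

1. Set $\epsilon=(H\eta)^{2/3}+\sqrt{\iota/N}$ and $K=CH\sqrt\epsilon/2$.
2. For $V,V'\in\mathcal V$, let $\phi=\mathrm{clip}((V-V')/\alpha,-K,K)$ and
$$T(V,V')=\tfrac1H\hat{\mathbb E}_0[\phi]+\hat{\mathbb E}\Big[\frac{\bar w_V+\bar w_{V'}}2\,\nabla\phi\Big].$$
3. Among the $V\in\mathcal V$ with $\hat{\mathbb E}[\bar w_V]\le1+2C\epsilon$, output a minimizer $\hat V$ of $\max_{V'\in\mathcal V}T(V,V')$. If there are none, output any element of $\mathcal V$.

An upper bound on $\eta$ may be used in place of $\eta$, both here and in the guarantee.

### 3.2 Policy Learning

We replace weighted maximum likelihood by a minimum-distance estimator (Yatracos, 1985), similar to the cloning step of Zhan et al. (2022). Let $\mathcal B$ consist of the sets $\{(s,a):\pi_1(a|s)>\pi_2(a|s)\}$ for $\pi_1,\pi_2\in\Pi$. Put
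$$\psi_{\pi,B}(s,a)=\mathbf 1_B(s,a)-\sum_{a'}\pi(a'|s)\mathbf 1_B(s,a').$$

**Algorithm 3 (Policy learning).** Output
$$\hat\pi\in\arg\min_{\pi\in\Pi}\max_{B\in\mathcal B}\big|\hat{\mathbb E}[\bar w_{\hat V}\,\psi_{\pi,B}]\big|.$$

## 4 Theoretical Guarantees

We bound the error of each stage, combine the bounds, and then show that they cannot be improved. Assumptions 1 and 2 hold throughout.

### 4.1 Analysis of $V$-Learning

**Lemma 1 (Discounted problems).** *Let $\eta\le1/4$ and $W=1+(1+V_{\max})/\alpha$. With probability at least $1-\delta/2$, Algorithm 1 satisfies*
$$\|\bar w_{\hat V}-w^*\|_{1,\mu}\lesssim C\sqrt\eta+W(\iota/N)^{1/4}.$$

**Lemma 2 (Episodic problems).** *Let $\epsilon\le H^{-2}$. With probability at least $1-\delta/2$, Algorithm 2 satisfies $\|\bar w_{\hat V}-w^*\|_{1,\mu}\lesssim C\epsilon$.*

*Proof sketch.* Under $\mu$, the mean of $T(V,V_\alpha^*)$ is half of a nonnegative energy $\mathcal E(V)$. This energy also bounds the variance, so the selected function has $\mathcal E\lesssim CK\eta+C^2\iota/N$. Edges on which truncation is inactive contribute $\sqrt{\mathcal E}$ to the error. Every episode ends where $V-V_\alpha^*=0$, so an episode that meets the truncation must travel a distance $K$ in $\phi$. Under $\pi_\alpha^*$, such episodes have probability $O(CH^2\mathcal E/K^2)$. Balancing the two contributions gives the exponent $2/3$.

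Both lemmas are proved in Appendix B.

### 4.2 Analysis of Policy Learning

**Lemma 3.** *With probability at least $1-\delta/4$, for any data-dependent $\hat V\in\mathcal V$, Algorithm 3 satisfies*
$$J(\pi_\alpha^*)-J(\hat\pi)\le2H\Big(\|\bar w_{\hat V}-w^*\|_{1,\mu}+4C\eta+3C\sqrt{\iota/N}\Big).$$

The proof is in Appendix C.

### 4.3 Main Theorems: The Price of Added Data

Substituting Lemmas 1 and 2 into Lemma 3 gives the upper bounds.

**Theorem 1 (Upper bounds).** *For every $\alpha>0$ and every $\xi$, each of the following holds with probability at least $1-\delta$.*

*(i) In discounted problems with $\eta\le1/4$, Algorithms 1 and 3 satisfy*
$$J(\pi_\alpha^*)-J(\hat\pi)\lesssim HC\sqrt\eta+H(C+W)(\iota/N)^{1/4}.$$

*(ii) In episodic problems with $\epsilon\le H^{-2}$, Algorithms 2 and 3 satisfy*
$$J(\pi_\alpha^*)-J(\hat\pi)\lesssim HC\Big((H\eta)^{2/3}+\sqrt{\iota/N}\Big).$$

*The same bounds hold for $J(\pi^*)-J(\hat\pi)$ after adding $\alpha C$.*

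Part (ii) contains neither $\alpha$ nor $V_{\max}$. If $\eta=0$ and the assumptions hold for some given $\alpha\le N^{-1/2}$, it yields the rate $N^{-1/2}$ against $\pi^*$.

**Theorem 2 (Lower bounds).** *Let $C\ge40$, $0<\alpha\le1/(2CH)$ and $N\ge1$. Consider one of the following cases.*

*(i) Discounted with $\gamma\ge1/2$, $0<\eta\le1/16$, and $R=C\eta^{1/2}$.*

*(ii) Episodic with $H\ge6$, $0<\eta\le1/16$, and $R=C\eta^{2/3}$.*

*(iii) Episodic with $H\ge6$, $\eta=0$, and $R=\sqrt{C/N}$.*

*There are classes with $|\mathcal V|=|\Pi|=2$ and $V_{\max}=2H$, and a finite family of instances satisfying Assumptions 1 and 2, with the following property. For every algorithm, on some instance, with probability at least $1/16$,*
$$J(\pi_\alpha^*)-J(\hat\pi)\gtrsim\min\{1,R/H\}.$$
*All instances have the same $V^*$ and satisfy $J(\pi_\alpha^*)=J(\pi^*)$. In cases (i) and (ii), $\xi$ is the occupancy of a policy with return $J(\pi^*)$.*

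*Proof sketch.* The weight $w^*$ acts as a toll, and $\pi_\alpha^*$ follows the cheapest optimal paths. A stream of probability $\theta$ chooses between two corridors, and a hidden feature of the dynamics makes one of them dangerous. Both corridors carry much more logged traffic than $\theta$, so their tolls are $O(\theta)$. A toll difference of order $\theta$ further along therefore diverts the whole stream. We create that difference at rarely logged edges, called gates, and let the demonstrations erase it from the data.

With discounting, the gates can sit at a depth $D$ with $\gamma^D\approx\theta/C$, where their data have mass only $\theta^2/C^2$. In an episodic problem, we instead split the stream into $n$ parts along a row of $n+1$ gates and shift every part by one gate. Changing the two end gates takes mass $\theta/(nC)$. Reversing the slope of the tolls takes mass $n\theta^2/C^2$. The best $n$ gives $\eta\approx(\theta/C)^{3/2}$.

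The complete proof is in Appendix D. For fixed $H$, the two theorems match in both $C$ and $\eta$ as $N\to\infty$. Case (iii) also applies for any $\eta$, by taking $\xi=\mu$. So for fixed $C$, $H$, class sizes and small $\delta$, the episodic minimax error has order $\eta^{2/3}+N^{-1/2}$, uniformly over $\alpha\le1/(2CH)$. As in other lower bounds for general function approximation, the number of states in the hard instances grows with $N$.

## 5 Conclusions

Regularized realizability does not survive the addition of correct data, even optimal data. The resulting error has exponent $1/2$ in discounted problems and $2/3$ in episodic ones. Since the added samples could be discarded if they were labeled, recording the source of each transition can decide whether a pooled dataset is usable.

Several questions remain. Our bounds do not match in $H$, and we did not optimize the sampling term in Theorem 1(i). Algorithms 2 and 3 use pairwise comparisons, and we do not know whether plain regressions attain the same rates. Our lower bounds use independent transitions, so whole trajectories may behave differently.

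## Appendix A. Missing Proofs in Section 3

*Proof of Proposition 3.1.* Applying (1) to $V_\alpha^*$ gives, for every policy $\pi$,

$$J(\pi)=\tfrac1H\mathbb E_\rho[V_\alpha^*]+\alpha\,\mathbb E_{d^\pi}[u^*-1]. \tag{3}$$

Hence the regularized objective of an occupancy $w\mu$ is a constant plus $\alpha\mathbb E_\mu[wu^*-w^2/2]$. The pointwise maximizer over $w\ge0$ is $w^*$, and $w^*\mu$ is an occupancy. So $d_\alpha^*=w^*\mu$.

We have $u^*\le C$ everywhere and $u^*>0$ on the support of $d_\alpha^*$. Thus (3) gives $J(\pi^*)-J(\pi_\alpha^*)\le\alpha C$.

Finally, (1) with $d=w^*\mu$ and $\phi=V-V_\alpha^*$ gives
$$\tfrac1H\mathbb E_\rho[V-V_\alpha^*]=\alpha\mathbb E_\mu[w^*(u^*-u_V)]\ge\alpha\mathbb E_\mu[w^*(w^*-w_V)].$$
Adding $\frac\alpha2\mathbb E_\mu[w_V^2-(w^*)^2]$ to both sides proves (2). ∎

For Remark 1, suppose that $\pi_\alpha^*$ gives every action positive probability. Then $0<u^*\le C$ on every reachable edge. By (3), any two returns differ by at most $\alpha C$.

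## Appendix B. Proof for $V$-Learning

### B.1 Proof for Discounted Problems

*Proof of Lemma 1.* We have $w_V\le W$ and $V_{\max}\le\alpha W$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the empirical objective is within $2\alpha W^2\sqrt{\iota/N}$ of $L_\nu$ on all of $\mathcal V$. Therefore
$$L_\nu(\hat V)-L_\nu(V_\alpha^*)\le4\alpha W^2\sqrt{\iota/N}.$$

Note that $L_\nu(V)=L_\mu(V)+\frac{\alpha\eta}2(\mathbb E_\xi[w_V^2]-\mathbb E_\mu[w_V^2])$. Let $x=\|w_{\hat V}-w^*\|_{2,\mu}$. Then $\mathbb E_\mu[w_{\hat V}^2]\le2x^2+2C^2$ and $\mathbb E_\xi[(w^*)^2]\le C^2$. With (2), these give
$$L_\nu(\hat V)-L_\nu(V_\alpha^*)\ge\tfrac\alpha2\big((1-2\eta)x^2-3\eta C^2\big).$$
So $x^2\le6\eta C^2+16W^2\sqrt{\iota/N}$. Clipping at $2C$ does not increase the distance to $w^*$, and the $L^1(\mu)$ norm is at most the $L^2(\mu)$ norm. ∎

### B.2 Proof for Episodic Problems

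The condition $\epsilon\le H^{-2}$ means that $K\le C/2$. For a fixed $V\in\mathcal V$, define
$$\Delta=\frac{V-V_\alpha^*}\alpha,\qquad\phi=\mathrm{clip}(\Delta,-K,K),\qquad z=\bar w_V-w^*,\qquad\mathcal E=\mathcal E(V)=\mathbb E_\mu[z\nabla\phi].$$

**Lemma 4 (Truncated energy).** *On every edge, $z\nabla\phi\ge0$ and*
$$\max\{\bar w_V,w^*\}\,|\nabla\phi|\le2C|z|. \tag{4}$$
*Moreover,*
$$\mathbb E_\rho[\phi^2]\le2CH^2\mathcal E,\qquad\mathbb E_\mu[z_-]\le\sqrt{\mathcal E}+\frac{2CH^2\mathcal E}{K^2}. \tag{5}$$

*Proof.* We have $\nabla\Delta=u_V-u^*$. Clipping is nondecreasing and 1-Lipschitz, and $\gamma=1$. So each of $z$ and $\nabla\phi$ lies between $0$ and $\nabla\Delta$, which gives $z\nabla\phi\ge0$. Also $|\nabla\phi|\le2K\le C$.

For (4), consider three cases.

- If one of the two weights is zero, their maximum equals $|z|$, and $|\nabla\phi|\le C$.
- If $\bar w_V=2C$, then $|z|\ge C\ge|\nabla\phi|$.
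- Otherwise neither weight is clipped, so $|z|=|\nabla\Delta|\ge|\nabla\phi|$.

Both weights are at most $2C$, so (4) holds in each case.

Now draw an episode of $\pi_\alpha^*$ and let $S=\sum_{t<H}|\nabla\phi(e_t)|$. By Cauchy–Schwarz and (4),
$$\mathbb E[S^2]\le H^2\,\mathbb E_\mu[w^*(\nabla\phi)^2]\le2CH^2\mathcal E.$$
Since $\phi(s_H)=0$, we have $|\phi(s_t)|\le S$ for every $t$. Taking $t=0$ proves the first part of (5).

Let $F$ be the set of edges with an endpoint at which $|\Delta|>K$. An episode that meets $F$ has $S\ge K$. Since $z_-\le w^*$,
$$\mathbb E_\mu[z_-\mathbf 1_F]\le d_\alpha^*(F)\le\Pr(S\ge K)\le2CH^2\mathcal E/K^2.$$
Outside $F$ we have $\nabla\phi=\nabla\Delta$, so $z^2\le z\nabla\phi$. Hence $\mathbb E_\mu[|z|\mathbf 1_{F^c}]\le\sqrt{\mathcal E}$, which completes the proof of (5). ∎

*Proof of Lemma 2.* Fix $V$, and pair the samples of $\mathcal D$ with those of $\mathcal D_0$. Then $T(V,V_\alpha^*)$ is an average of $N$ independent copies of $Z=X(e)+\phi(s_0)/H$, where $X=\frac12(\bar w_V+w^*)\nabla\phi$. We have $|X|\le3CK$ and $|Z|\le4CK$.

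By (1), $\frac1H\mathbb E_\rho[\phi]+\mathbb E_\mu[X]=\mathcal E/2$. By (4), $\mathbb E_\mu[X^2]\le3C^2\mathcal E$. Passing from $\mu$ to $\nu$ and using the first part of (5), we get
$$\mathbb E[Z]\ge\mathcal E/2-6CK\eta,\qquad\mathrm{Var}(Z)\le5C^2\mathcal E+9C^2K^2\eta.$$
By Bernstein's inequality, with probability at least $1-e^{-\iota}$,
$$\mathbb E[Z]-T(V,V_\alpha^*)\le\sqrt{\frac{2\mathrm{Var}(Z)\iota}N}+\frac{8CK\iota}N\le\frac{\mathrm{Var}(Z)}{20C^2}+\frac{14C^2\iota}N .$$
So with probability at least $1-\delta/8$, all $V\in\mathcal V$ satisfy
$$T(V,V_\alpha^*)\ge\tfrac14\mathcal E(V)-\zeta,\qquad\text{where }\zeta=7CK\eta+14C^2\iota/N\le18C^2\epsilon^2. \tag{6}$$
The bound on $\zeta$ uses $CK\eta=\frac12C^2\sqrt\epsilon\,H\eta\le\frac12C^2\epsilon^2$.

By Hoeffding's inequality, with probability at least $1-\delta/4$, all $V\in\mathcal V$ also satisfy
$$\big|\hat{\mathbb E}[\bar w_V]-\mathbb E_\mu[\bar w_V]\big|\le2C\eta+2C\sqrt{\iota/N}\le2C\epsilon .$$
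On this event $V_\alpha^*$ is feasible in step 3, and every feasible $V$ has $\mathbb E_\mu[z]\le4C\epsilon$.

The statistic $T$ is antisymmetric and $\mathcal E\ge0$. Hence (6) gives $T(V_\alpha^*,V')\le\zeta$ for every $V'$. It follows that
$$\tfrac14\mathcal E(\hat V)-\zeta\le T(\hat V,V_\alpha^*)\le\max_{V'}T(\hat V,V')\le\max_{V'}T(V_\alpha^*,V')\le\zeta .$$
Thus $\mathcal E(\hat V)\le144C^2\epsilon^2$. Since $K^2=C^2H^2\epsilon/4$, the second part of (5) gives $\mathbb E_\mu[z_-]\lesssim C\epsilon$ for $V=\hat V$. Finally, $\|z\|_{1,\mu}=2\mathbb E_\mu[z_-]+\mathbb E_\mu[z]\lesssim C\epsilon$. ∎

## Appendix C. Proof for Policy Learning

*Proof of Lemma 3.* We have $|\psi_{\pi,B}|\le1$. By Hoeffding's inequality and a union bound over $(V,\pi,B)$, with probability at least $1-\delta/4$,
$$\big|(\hat{\mathbb E}-\mathbb E_\nu)[\bar w_V\psi_{\pi,B}]\big|\le3C\sqrt{\iota/N}\quad\text{for all }V,\pi,B.$$
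Let $\epsilon'$ be the expression in parentheses in the lemma. Replacing $\nu$ by $\mu$, and then $\bar w_{\hat V}$ by $w^*$, shows that
$$\big|\hat{\mathbb E}[\bar w_{\hat V}\psi_{\pi,B}]-\mathbb E_{d_\alpha^*}[\psi_{\pi,B}]\big|\le\epsilon'\quad\text{for all }\pi,B.$$

The second expectation vanishes for $\pi=\pi_\alpha^*$. By the choice of $\hat\pi$, we get $|\mathbb E_{d_\alpha^*}[\psi_{\hat\pi,B}]|\le2\epsilon'$ for every $B$. For $B=\{\pi_\alpha^*>\hat\pi\}$, this says that
$$\mathbb E_{s\sim d_\alpha^*}\|\pi_\alpha^*(\cdot|s)-\hat\pi(\cdot|s)\|_{\mathrm{TV}}\le2\epsilon'.$$
The performance difference lemma (Kakade and Langford, 2002) states that
$$J(\pi_\alpha^*)-J(\hat\pi)=\mathbb E_{s\sim d_\alpha^*}\sum_a\big(\pi_\alpha^*(a|s)-\hat\pi(a|s)\big)Q^{\hat\pi}(s,a).$$
Since $0\le Q^{\hat\pi}\le H$, the claim follows. ∎

## Appendix D. Proof of the Lower Bounds

### D.1 A Network with Two Competing Solutions

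The parameters are integers $n\ge1$ and $D\ge0$, and a probability $0<\theta\le1/8$. In the discounted setting let $k=1$. In the episodic setting let $k=4$ and $D=0$. A path is *forced* if its interior states have a single action. The network $\mathcal M_0$ is defined as follows.

- An episode starts at $o$ with probability $1-\theta$, and at each of $v_1,\dots,v_n$ with probability $\theta/n$.
- The only route from $v_i$ is a forced path of two edges to the *junction* $x_i$.
- At $x_i$, action $\tau\in\{0,1\}$ leads to $y_{i\tau}$.
- At $y_{i\tau}$, one edge leads to $\bot$. The other, the *continuing* edge, starts a forced path of $D+1$ edges to $b_{i-1+\tau}$. The $D+2$ edges from $x_i$ to $b_{i-1+\tau}$ form a *corridor*.
- At $b_j$, for $0\le j\le n$, one edge leads to $\bot$. The other, *gate* $j$, leads to $\top$.
- At $o$, there is a *direct* edge to $\top$, an edge to $\ell$, and a forced *side road* of $k$ edges to each $b_j$.
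- At $\ell$, there are edges to every $x_i$ and to $q$. At $q$, there is a *decoy* edge to every $y_{i\tau}$.
- The states $\top$ and $\bot$ are absorbing. In the episodic setting they have one copy per time step.

There is one goal. The reward is $0$ at $\ell$ and $\bot$, and $1$ elsewhere, so $J(\pi^*)=1$. The states $x_i$ and $q$ are reached at time 2, and the states $y_{i\tau}$ at time 3. In the episodic setting every route reaches $b_j$ at time 4.

Call an edge *bad* if it enters $\ell$, or enters $\bot$ from some $y_{i\tau}$ or $b_j$. Then $r+\nabla V^*\le-1/2$ on bad edges, and $r+\nabla V^*=0$ on all other edges.

For $\sigma\in\{0,1\}$, let $d^\sigma$ be the occupancy that takes the direct edge at $o$, takes action $\sigma$ at every junction, and avoids bad edges. Its return is $1$. Define gate prices by
$$\lambda=8H\theta\gamma^{-D-2},\qquad p_j^0=C/2+j\lambda,\qquad p_j^1=p_{n-j}^0 .$$

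**Lemma 5 (Realizability).** *Suppose that $n\lambda\le C/2$ and that an occupancy $\mu^\sigma$ satisfies:*

*(a) $d^\sigma\le8\theta\mu^\sigma$ on corridor edges;*

*(b) $d^\sigma=p_j^\sigma\mu^\sigma$ on gate $j$, for every $j$;*

*(c) $d^\sigma\le4\mu^\sigma$ on all other edges.*

*Then some $V^\sigma$ with values in $[0,2H]$ satisfies $w_{V^\sigma}\mu^\sigma=d^\sigma$ and $w_{V^\sigma}\le C$ on every edge.*

*Proof.* Give gate $j$ the toll $c=p_j^\sigma$. Give every other edge the toll $c=d^\sigma/\mu^\sigma$, with $0/0=0$. Then $0\le c\le C$ and $c\mu^\sigma=d^\sigma$. Let $P(s)\in[0,CH]$ be the least discounted toll of an episode from $s$ that avoids bad edges.

On edges that are not bad, $-\nabla P\le c$. We claim that equality holds on the support of $d^\sigma$. Among the states visited by $d^\sigma$, only $o$ and the junctions have more than one edge that is not bad, so it suffices to check these.

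- At $x_i$, corridor $\sigma$ costs at most $8H\theta=\gamma^{D+2}\lambda$. The other corridor ends at a gate whose price is higher by $\lambda$. Both routes reach $\top$ at the same time, so action $\sigma$ is cheapest.
- At $o$, the first $k+1$ edges of the direct route cost at most $4(k+1)$. A side road and its gate cost at least $\gamma^kC/2\ge4(k+1)$. The routes coincide afterwards, so the direct edge is cheapest.

Let $h=H$ in the discounted setting, and $h=H-t$ at time $t$ in the episodic setting. In both cases $\nabla h=-1$. Put $V^\sigma=V^*+\alpha(h-P)$, so that
$$u_{V^\sigma}=(r+\nabla V^*)/\alpha-\nabla P.$$
On bad edges, $u_{V^\sigma}\le-1/(2\alpha)+CH\le0$. On other edges, $u_{V^\sigma}\le c$, with equality on the support of $d^\sigma$. Hence $w_{V^\sigma}\le c\le C$ and $w_{V^\sigma}\mu^\sigma=d^\sigma$.

Finally, $P=0$ at $\bot$, and $V^*\ge1\ge\alpha P$ at every other nonterminal state. So $0\le V^\sigma\le2H$. ∎

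We will specify occupancies as mixtures of episodes. The data will always contain the following *background*, of total probability $1/2$. For each pair $(i,\tau)$, it has two parts.

- With probability $1/(8n)$, pass through $x_i$, follow corridor $\tau$ to its end, and go to $\bot$. Of this probability, $\theta/(2n)$ starts at $v_i$, and the rest arrives by $o\to\ell\to x_i$.
- With probability $1/(8n)$, follow $o\to\ell\to q\to y_{i\tau}\to\bot$.

### D.2 Hiding the Dangerous Corridors

Given $\sigma$, the *feeder* of $y_{i\tau}$ is its junction edge if $\tau=\sigma$, and its decoy edge otherwise. Call a measure *$\sigma$-balanced* if, at every $y_{i\tau}$, the mass of the continuing edge is $\gamma$ times that of the feeder. This condition is linear. It holds for $d^\sigma$, for the background, and for episodes that avoid the states $y_{i\tau}$.

**Lemma 6 (Reduction to testing).** *For $\sigma=0,1$, let $\mu^\sigma$ and $\xi^\sigma$ be $\sigma$-balanced occupancies, and let $\nu^\sigma=(1-\eta)\mu^\sigma+\eta\xi^\sigma$. Suppose that Lemma 5 applies to both $\mu^\sigma$, and that*
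$$\|(\nu^0)^{\otimes N}-(\nu^1)^{\otimes N}\|_{\mathrm{TV}}\le1/4.$$
*Then there are classes of size two and a finite family of instances that satisfy Assumptions 1 and 2, share one $V^*$, and have $J(\pi_\alpha^*)=1$. Every algorithm, on some instance, has $J(\hat\pi)\le1-\theta/512$ with probability at least $1/16$. If both $\xi^\sigma$ avoid bad edges, the second policy has return $1$ in every instance.*

*Proof.* **The instances.** Take $M=(N+1)^2$ disjoint copies of $\mathcal M_0$, and start in a uniformly random copy. In every copy, replace each $y_{i\tau}$ by two twins with two actions each. Toss two independent fair coins for each pair of twins.

- The first coin makes one twin *safe* and the other *risky*. At the safe twin, both actions continue along the corridor.
- The second coin selects the action of the risky twin that leads to $\bot$. Its other action continues.

The feeder leads to the safe twin, and the other incoming edge leads to the risky twin. An instance is determined by $\sigma$ and the coins.

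Lift a $\sigma$-balanced occupancy by spreading it evenly over the copies. Split its continuing mass equally between the two actions of the safe twin. Put its mass from $y_{i\tau}$ to $\bot$ on the failing action of the risky twin. Balance ensures that the result is an occupancy. The two logging policies are given by the lifts of $\mu^\sigma$ and $\xi^\sigma$. Lifting preserves returns, which proves the last claim of the lemma.

**The assumptions.** Extend $V^\sigma$ to all copies, with equal values on twins. Every new edge has the same weight as the edge of $\mathcal M_0$ onto which it projects. So $w_{V^\sigma}\le C$, and $w_{V^\sigma}$ times the lift of $\mu^\sigma$ is the lift of $d^\sigma$. Thus $V^\sigma$ minimizes the dual objective.

The corresponding regularized policy $\pi^\sigma$ has return $1$. It is uniform at every twin, so it does not depend on the coins. Hence $\mathcal V=\{V^0,V^1\}$ and $\Pi=\{\pi^0,\pi^1\}$ satisfy Assumption 1 in all instances. Every twin has a continuing action, so $V^*$ is also common to all instances.

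**The loss.** Draw $\sigma$ and the coins uniformly. Averaged over the coins, one sample is generated as follows. Choose a uniform copy and an edge of $\mathcal M_0$ from $\nu^\sigma$. If the edge touches some $y_{i\tau}$, choose a uniform twin. If it leaves $y_{i\tau}$, also choose a uniform action. Apart from $\nu^\sigma$, this procedure does not involve $\sigma$. The set $\mathcal D_0$ carries no information about the instance.

Run $\hat\pi$ for a fresh episode. With probability $\theta$ it starts at some $v_i$, and we condition on this event. Let $G$ be the event that this episode and the $N$ samples lie in distinct copies. Then $\Pr(G)\ge1-\binom{N+1}2/M\ge1/2$. The copies are independent of $\sigma$, of the coins and of the projected edges.

Given $G$, different samples involve independent coins. So the laws under $\sigma=0$ and $\sigma=1$ of everything observed before the junction are within $1/4$ in total variation. The junction action therefore differs from $\sigma$ with probability at least $3/8$. In that case the episode reaches a risky twin, whose second coin is independent of all observations so far. It then enters $\bot$ at time 4 with probability $1/2$.

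Let $Y\in[0,\theta]$ be the probability, given the instance and $\hat\pi$, of starting at some $v_i$ and entering $\bot$ at time 4. We have shown that $\mathbb E[Y]\ge3\theta/32$. Hence $\Pr(Y\ge\theta/32)\ge1/16$, and the same bound holds for some fixed instance. Entering $\bot$ at time 4 loses $\gamma^4\ge1/16$ of the normalized return in the discounted setting, and $(H-4)/H\ge1/3$ in the episodic setting. So $1-J(\hat\pi)\ge Y/16$. ∎

### D.3 Proof of Theorem 2(i) and (ii)

We construct one distribution $\nu$ with two decompositions, so that $\nu^0=\nu^1$.

The occupancy $d^0$ uses every gate except gate $n$, and $d^1$ uses every gate except gate $0$. Let $\beta=\gamma^{D+4-k}\theta/n$, so that a used gate has $d^\sigma$-mass $\gamma^k\beta/H$. Define
$$m_j^\sigma=\begin{cases}\beta\big((1-\eta)/p_j^\sigma+\eta\big)&\text{if }d^\sigma\text{ uses gate }j,\\0&\text{otherwise,}\end{cases}\qquad m_j=\max\{m_j^0,m_j^1\}.$$
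Then $\sum_jm_j\le2\theta(2/C+\eta)\le1/8$. We will choose the parameters so that
$$n\lambda\le\frac C2,\qquad\frac{2\beta}C\Big(1+\frac{n(n-1)\lambda}C\Big)\le\frac{3\eta}4. \tag{7}$$

**The mixture.** Let $\nu$ consist of three parts: the background; side road $j$ followed by gate $j$, with probability $m_j$; and the direct edge, with the remaining probability $1/2-\sum_jm_j$.

**The demonstrations.** Let $\xi^\sigma$ follow $d^\sigma$ from the states $v_i$. It takes side road $j$ followed by gate $j$ with total probability $(m_j-m_j^\sigma)/\eta$. Its remaining episodes take the direct edge.

We check that this is feasible. By symmetry, $\sum_jm_j^0=\sum_jm_j^1$. Also $|1/p_j^0-1/p_j^1|\le4n\lambda/C^2$. Separating the two end gates from the $n-1$ others and using (7), we obtain
$$\sum_j(m_j-m_j^\sigma)=\frac12\sum_j|m_j^0-m_j^1|\le\beta\Big(\frac2C+\eta+\frac{2n(n-1)\lambda}{C^2}\Big)\le\frac{7\eta}8\le\eta(1-\theta).$$
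So $\xi^\sigma$ is an occupancy, and it avoids bad edges.

**The original data.** Put $\mu^\sigma=(\nu-\eta\xi^\sigma)/(1-\eta)$. This affine combination satisfies (1) and is $\sigma$-balanced. We verify nonnegativity and conditions (a)–(c) edge by edge.

- Every corridor is traversed with probability at least $\big(\frac1{8n}-\frac{\eta\theta}n\big)/(1-\eta)\ge\frac1{8n}$. This gives (a).
- Gate $j$ has mass $\gamma^k\beta/(Hp_j^\sigma)$ if $d^\sigma$ uses it, and mass zero otherwise. This gives (b).
- Side road $j$ has probability $m_j^\sigma/(1-\eta)\ge0$.
- Between $v_i$ and $x_i$, we have $\mu^\sigma=d^\sigma$.
- The direct edge has probability at least $\frac12-\frac18-\eta\ge\frac14$. By flow conservation, each edge leaving $\top$ then has at least a quarter of its largest possible mass. So (c) holds on these edges.
- All other edges have mass zero under both $\xi^\sigma$ and $d^\sigma$.

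Thus Lemma 6 applies once (7) holds. Take $\theta=\min\{1/8,\,R/(32H)\}$.

*Case (i).* Let $n=1$, and let $D$ be the largest integer with $\gamma^{D+2}\ge\sqrt\eta$. We have $D\ge0$ because $\gamma^2\ge1/4\ge\sqrt\eta$. Then $\lambda\le8H\theta/\sqrt\eta\le C/4$. Also $\beta=\gamma^{D+3}\theta\le\theta\sqrt\eta$, so $2\beta/C\le\eta/16$. This proves (7).

*Case (ii).* Let $n=\lceil\eta^{-1/3}\rceil\le2\eta^{-1/3}$. Then $\lambda=8H\theta\le C\eta^{2/3}/4$, so $n\lambda\le C/2$ and $n^2\lambda\le C$. Also $2\beta/C=2\theta/(nC)\le\eta/16$. This proves (7).

In both cases, Lemma 6 gives a loss of at least $\theta/512\gtrsim\min\{1,R/H\}$. ∎

### D.4 Proof of Theorem 2(iii)

Let $n=1$ and $\theta=\min\{1/8,\,R/(32H)\}$. Then $\lambda=8H\theta\le C/2$.

Add two initial states $v_0'$ and $v_1'$, each with probability $1/8$ taken from $o$. The only route from $v_j'$ is a forced path of four edges to $b_j$, and $d^\sigma$ continues through gate $j$. The new states offer no choice, so the proofs of Lemmas 5 and 6 are unchanged.

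Let $\mu^\sigma$ consist of the background, the direct edge with probability $1/4$, and the episodes from $v_0'$ and $v_1'$. The episodes from $v_j'$ take gate $j$ with total probability
$$f_j^\sigma=\frac{1/8+\theta\,\mathbf 1\{j=\sigma\}}{p_j^\sigma}\in\Big[\frac1{8C},\frac18\Big],$$
and otherwise go from $b_j$ to $\bot$. Conditions (a)–(c) hold, and $\mu^\sigma$ is $\sigma$-balanced.

We have $f_0^0+f_1^0=f_0^1+f_1^1$. So $\mu^0$ and $\mu^1$ differ only on the four edges leaving $b_0$ and $b_1$. Each of these has mass at least $1/(8CH)$. On each, the two masses differ by at most
$$\frac1H\Big(\frac{2\theta}C+\frac{\lambda}{2C^2}\Big)\le\frac\theta C.$$
Therefore
$$\mathrm{KL}(\mu^0\|\mu^1)\le\chi^2(\mu^0\|\mu^1)\le\frac{32H\theta^2}C\le\frac1{8N}.$$
By Pinsker's inequality, the $N$-fold products are within $1/4$ in total variation. Lemma 6, with $\eta=0$ and $\xi^\sigma=\mu^\sigma$, completes the proof. ∎
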